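# Memory Capacity and Lifetime of Open Multi-Agent Systems with Random Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information an open multi-agent system can retain, and for how long. The system has $N$ agents with $m$ bits of memory each. Replacements erase memories, interactions let agents read each other's memories in full, and both follow Poisson clocks. The information is recovered from all memories together. For a class of homogeneous interaction models and $N\to\infty$, we obtain the exact fraction of the $Nm$ bits that can be kept until time $e^{\gamma N}$, for every $\gamma>0$, and over diverging subexponential horizons. The converse holds for all algorithms and all $m$. It is attained by an anonymous linear code when $m/N\to\infty$. For all-to-all gossip with $\rho\ge1$ exchanges per agent lifetime, the subexponential capacity is $1-(1+\ln\rho)/\rho$. For pairwise exchanges on an arbitrary network, we bound the capacity by the same function of the extreme nontrivial Laplacian eigenvalues, losing a factor $e$ in the argument of the lower bound.

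## I. Introduction

A multi-agent system is *open* when agents keep joining and leaving while it operates. Sensor fields, vehicle fleets and peer-to-peer networks are of this kind as soon as they are large or long-lived.

Openness affects information in two ways. It makes old information obsolete, which matters when the objective depends on the agents currently present. It also destroys information, because an agent that leaves without notice takes its memory with it. The second effect concerns everything that must outlast individual agents, such as a learned model, a map or a record of past measurements.

With unlimited memory, agents can copy all they see, and one only has to ask whether copying outpaces departures. With finite memory, different pieces of information compete for space. The agents must then decide what to keep, without knowing who will leave or whom they will meet next. We study the resulting limit on what an open system can remember.

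### A. State of the art

Gossip averaging [3] under arrivals and departures was analyzed in [2]. Monnoyer de Galland and Hendrickx [1] then derived limitations valid for all averaging algorithms. They represent what an agent can know by a *knowledge set*, and observe that one piece of information spreads as an SIS epidemic. They name both obsolescence and loss as challenges. Their bounds quantify the cost of outdated information, for agents with unlimited memory.

Loss with finite memory is the subject of distributed storage. Dimakis et al. [6] used the cut-set principle of network coding [4] to find the capacity under worst-case failures. Elishco and Barg [8] considered random failures when a repair center contacts all nodes. Luby [7] showed that, under Poisson failures, a repairer that chooses what to read needs an overhead asymptotic to $1/(2\rho)$, where the large number $\rho$ counts the memories read per failure.

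Decentralized repair by random linear coding [5] is closer to our setting. Nguyen et al. [9] obtained lifetimes exponential in the number of peers through a backward-in-time analysis. Abdrashitov and Médard [10], [11] studied the durability of codes repaired from a few helpers. Random linear coding is also known to achieve the cut-set bound with finite buffers [12]. We are not aware of a determination of the largest sustainable rate in these random models, or of its dependence on the required lifetime.

Related quantities appear in physics. Nahum et al. [13] study undirected minimal cuts in all-to-all circuits. Lyons, Choi and Altman [14] map the average purity of random circuits with erasures to a reaction–diffusion process.

### B. Contribution

Section IV replaces knowledge sets by *knowledge ranks*, which play the same role when memory is finite. That reduction is the standard cut-set argument. Our contribution is to compute these ranks.

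Section V gives the exact asymptotic trade-off between capacity and lifetime for homogeneous models. Let $\theta(v)$ be the equilibrium prevalence of the associated epidemic when each transmission succeeds with probability $v$. Over diverging subexponential horizons, the capacity is
$$\int_0^1\theta(v)\,dv .$$
It is thus the area under the prevalence curve, and is in general smaller than the fraction $\theta(1)$ of informed agents. The same curve determines the capacity at every exponential horizon.

Section VI gives closed forms for the Gossip model of [1] and for repair from $d$ random helpers. It also bounds the capacity of pairwise exchanges on every network. Finally, it shows that gossip averaging with random weights has the best recall of the initial values among linear algorithms with one real variable per agent.

The main step is an inequality for exponential moments of ranks. Submodularity lets us dominate their evolution by a birth–death chain, which for the Gossip model is a deformation of the SIS chain of [1]. Concavity gives the matching bound. Writing a rank as the integral of its increments over random subsets is borrowed from the area theorem of coding theory [15].

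## II. Notations

We write $[N]=\{1,\dots,N\}$, $S+i=S\cup\{i\}$, $S-i=S\setminus\{i\}$ and $x^+=\max(x,0)$. A prime marks the value of a rank just after an event. For $s>0$ we set
$$w=e^{-s},\qquad y=1-w .$$
The size $q$ of the field $\mathbb F_q$ is always a power of two. We also define
$$g_\ell(x)=1-(1-x)^\ell\quad(g_0=0),\qquad \Gamma(\rho)=\int_0^1\Big(1-\frac1{\rho v}\Big)^+dv .$$
Thus $\Gamma(\rho)=1-(1+\ln\rho)/\rho$ for $\rho\ge1$, and $\Gamma(\rho)=0$ for $0\le\rho\le1$.

## III. Problem statement

### A. System description

As in [1], the system has constant size $N$, and a newcomer takes the label of the agent it replaces. Each agent has a memory of $m$ bits. Events of three types occur according to independent Poisson clocks. In each event, some agents are *rewritten* from the memories of a set $B$ of agents that are *read*.

*a) Replacements.* Agent $i$ is replaced at rate $\lambda_r>0$, and its memory is lost. With probability $\pi_\ell$, $0\le\ell\le d$, the newcomer immediately reads $\ell$ other agents, which form $B$. The replacement is *plain* if $\ell=0$.

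*b) Exchanges.* The pair $\{i,j\}$ meets at rate $\lambda_{ij}$. Both agents are rewritten, and $B=\{i,j\}$.

*c) Polls.* At rate $\mu_\ell$, $1\le\ell\le d$, agent $i$ reads $\ell$ other agents. Only $i$ is rewritten, and $B$ consists of $i$ and those agents.

In a) and c), the $\ell$ agents are distinct and chosen uniformly, independently at each event.

A model is *homogeneous* if $\lambda_{ij}=\lambda_c/(N-1)$ and $\lambda_r,\lambda_c,d,\pi,\mu$ do not depend on $N$. We use $\kappa$ for a constant that depends only on these parameters and is large enough for all the estimates in which it occurs. A *network model* has only plain replacements and exchanges, with arbitrary rates $\lambda_{ij}$.

### B. Objective and relaxations

At time $0$, an encoder writes into the memories a uniformly distributed message of $\lceil RNm\rceil$ bits, independent of the events. We call $R$ the *rate*. At time $T$, a decoder reads all memories, and *succeeds* if it returns the message. For horizons $T_N$, the *capacity* is the supremum of the rates at which the success probability can tend to one, for some memory sizes $m_N$.

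An algorithm specifies the encoder, the decoder and the maps applied at events. These maps can be nonlinear, and agents can process their own memory between events. Our converses allow all of them to depend on the labels, the time, shared random variables independent of the message, and the whole event sequence, *including its future*. The algorithm that attains the capacity needs no identifiers, clocks or knowledge of other events.

## IV. Knowledge ranks

### A. Definitions

Give agent $i$ the vector $u_i(0)=\mathbf e_i$, and update the vectors by one of two rules, with independent randomness at each event.

- **Real rule.** An exchange replaces $(u_i,u_j)$ by $((1-\omega)u_i+\omega u_j,\ \omega u_i+(1-\omega)u_j)$, with $\omega$ uniform on $(0,1)$. In other events, the new vector is a convex combination of the vectors read, with weights uniform on the simplex.
- **$\mathbb F_q$ rule.** An exchange applies a uniform invertible $2\times2$ matrix. In other events, the new vector is a combination of the vectors read, with independent uniform coefficients.

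Under both rules, a plain replacement sets $u_i=0$. Let $M(t)$ be the matrix with rows $u_i(t)$, and let $\operatorname{span}U$ be the span of the vectors of the agents in $U$.

**Definition 1 (Knowledge rank).** The knowledge rank of $S\subseteq[N]$ is $r_t(S)=\dim\operatorname{span}S$ at time $t$. We denote $r_t([N])$ by $\Phi(t)$ under the real rule, and by $\Phi_q(t)$ under the $\mathbb F_q$ rule.

**Lemma 1.** *Consider an event that rewrites $i$, and a set $U$ containing no rewritten agent.*

1. *If $u_j\in\operatorname{span}U$ for all $j\in B$, then $r'(U+i)=r(U)$.*
2. *Otherwise $r'(U+i)=r(U)+1$ almost surely under the real rule. Under the $\mathbb F_q$ rule, this has probability at least $1-1/q$, and at least $q/(q+1)$ for an exchange.*

*An exchange almost surely preserves $r(S)$ if $S$ contains both of its agents.*

*Proof.* The first claim is immediate. In the second case, the coefficients that put the new vector in $\operatorname{span}U$ form a proper linear subspace. This subspace has measure zero in the simplex and density at most $1/q$ over $\mathbb F_q$. A row of a uniform invertible $2\times2$ matrix is a uniform nonzero vector, so it lies in the subspace with probability at most $(q-1)/(q^2-1)$. The last claim holds because the matrix of an exchange is almost surely invertible. ∎

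Under the real rule, we therefore have almost surely
$$r'(U+i)=\min\{r(U)+1,\ r(U\cup B)\},\tag{1}$$
so the ranks are determined by the events alone.

### B. Properties

The evolution over $[\tau,\tau+t]$ multiplies $M(\tau)$ on the left by an independent copy of $M(t)$. This has two consequences.

- **(P1)** For each $S$, the rank $r_t(S)$ is stochastically nonincreasing in $t$.
- **(P2)** $\Phi(T)$ is at most the minimum of $\lfloor T/t\rfloor$ independent copies of $\Phi(t)$.

We use the following *coding algorithm*, which is random linear network coding [5]. The message is a matrix $W\in\mathbb F_q^{K\times L}$. Agent $i$ initially stores $(H_i,H_iW)$, where the *headers* $H_i\in\mathbb F_q^K$ are independent uniform row vectors. The stored packets are updated by the $\mathbb F_q$ rule, and the decoder solves the resulting linear system.

**Proposition 1.** *For every algorithm,*
$$P(\text{success})\le \mathbb E\min\{1,\,2^{m(\Phi(T)-RN)}\}.\tag{2}$$
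*For the coding algorithm and every $x\ge K$,*
$$P(\text{failure})\le P(\Phi_q(T)\le x)+q^{K-x}.\tag{3}$$

*Proof.* Fix the events and the algorithm's randomness. Let $n_t(S)$ be the number of joint values taken by the memories in $S$ as the message varies. Initially $n_0(S)\le2^{m|S|}$.

If $S=U+i$ contains exactly one rewritten agent $i$, the new count is at most $\min\{2^mn(U),\,n(U\cup B)\}$. If $S$ contains no rewritten agent, or both agents of an exchange, the count does not increase. Local processing does not increase it either. By (1) and induction, $n_t(S)\le2^{mr_t(S)}$. The decoder is correct on at most $n_T([N])$ messages, which gives (2).

The final headers are the rows of $M(T)H$, and decoding succeeds if this matrix has rank $K$. Given $M(T)$, a fixed nonzero vector lies in the kernel of $M(T)H$ with probability $q^{-\Phi_q(T)}$. A union bound gives (3). ∎

## V. General capacity formula

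For a homogeneous model and $v,c\in[0,1]$, define
$$F(v,c)=(1-c)\Big[\lambda_cvc+\sum_\ell\mu_\ell\, g_\ell(vc)\Big]+\lambda_r\Big[\sum_\ell\pi_\ell\, g_\ell(vc)-c\Big].\tag{4}$$
The equation $\dot c=F(v,c)$ is the mean-field equation for the fraction of agents that know one piece of information, when each transmission succeeds with probability $v$. We set
$$\theta(v)=\max\{c\in[0,1]:F(v,c)\ge0\},\qquad \Lambda(s)=-\int_0^1\ln\big(1-y\,\theta(v)\big)\,dv .\tag{5}$$

**Theorem 1.** *Consider a homogeneous model, and horizons $T_N\to\infty$ with $N^{-1}\ln T_N\to\gamma\in[0,\infty)$. The capacity is*
$$C(\gamma)=\sup_{s>0}\frac{\Lambda(s)-\gamma}{s},\qquad\text{and in particular}\qquad C(0)=\int_0^1\theta(v)\,dv .\tag{6}$$
*More precisely, $\Phi(T_N)/N\to C(\gamma)$ in probability, and the following hold.*

1. *If $R>C(\gamma)$, the success probability of every algorithm tends to zero, whatever the memory sizes $m_N$.*
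2. *If $0<R<C(\gamma)$, there is a $q$ independent of $N$ for which the coding algorithm succeeds with probability tending to one whenever $m_N/N\to\infty$. If the decoder is told the events and the random coefficients, $m_N\to\infty$ suffices.*

The rest of this section builds the proof. We need two perturbations of $\theta$, defined for $\eta>0$ by
$$\theta_\eta^-(v)=\max\{c\in[0,1]:F(v,c)\ge\eta c\},\qquad \theta_\eta^+(v)=\max\{c\in[0,1]:F(v,c)\ge-\eta\}.$$
The next two lemmas are proved in Appendix A.

**Lemma 2.** *The function $F$ is concave in $c$. The function $G=F/c$ is a polynomial, convex in $c$, with $G(0,c)=-\lambda_r$ and $0\le-\partial_cG\le\kappa v$. The functions $\theta$ and $\theta^\pm_\eta$ are nondecreasing. For $v<1$, we have $\theta(v)<1$ and $\theta_\eta^\pm(v)\to\theta(v)$ as $\eta\to0$.*

**Lemma 3.** *Let $Q$ generate a Markov chain on a finite set. Suppose that $\dot z\le Qz$, $z(0)\le h$ and $Qh\le\zeta$ componentwise, with $\zeta$ a constant. Then $z(t)\le h+\zeta t$.*

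### A. Evolution of the ranks

Fix $s>0$ and one of the two rules. For a uniform set $S$ of size $k$, independent of the process, let
$$z_k(t)=\mathbb E\,w^{r_t(S)},\qquad \delta_k=z_{k-1}-z_k .$$
Then $z_0=1$ and $z_k(0)=w^k$, and $z_N$ is the exponential moment we want to estimate.

For $1\le k\le N$, put $n=N-k+1$ and $v_k=n/N$. For a set $U$ of size $k-1$, let
$$A=\{j:u_j\notin\operatorname{span}U\},\qquad c=|A|/n .$$
The set $A$ is disjoint from $U$, so $c$ is the fraction of the other agents who know something that $U$ does not. For a quantity $X$ depending on $U$ and on the vectors, write $\langle X\rangle_k=\mathbb E[w^{r_t(U)}X]$, with $U$ uniform of size $k-1$.

**Lemma 4.** *We have*
$$z_{k-1}=\langle1\rangle_k,\qquad\delta_k=y\langle c\rangle_k,\tag{7}$$
$$\delta_k-\delta_{k+1}\ge y^2\Big\langle c\,\frac{nc-1}{n-1}\Big\rangle_k\qquad(k<N).\tag{8}$$
*Moreover, for $N$ large enough,*
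$$\dot z_k=-ky\langle J\rangle_k\tag{9}$$
*for some $J\ge-\kappa c$. Under the real rule, $|J-F(v_k,c)|\le\kappa c/N$. Under the $\mathbb F_q$ rule, $J\ge F(v_k,c)-\kappa c\,(1/N+1/q)$.*

*Proof.* For $i\notin U$, we have $w^{r(U+i)}=w^{r(U)}(1-y\mathbf 1_{i\in A})$. Averaging over $i$ gives (7).

For distinct $i,j\notin U$, submodularity gives $r(U+i+j)\le r(U)+\mathbf 1_{i\in A}+\mathbf 1_{j\in A}$. Averaging over $i$ and $j$ yields
$$z_{k+1}\ge\Big\langle1-2yc+y^2c\,\frac{nc-1}{n-1}\Big\rangle_k .$$
Since $\delta_k-\delta_{k+1}=z_{k-1}-2z_k+z_{k+1}$, this proves (8).

By Lemma 1, an event changes $r(S)$ only if it rewrites exactly one agent $i$ of $S$. Write $S=U+i$ and sum over the $k$ choices of $i$. This gives (9), where $J$ is the expected rate of change of $\mathbf 1_{i\in A}$ due to events rewriting $i$ and no agent of $U$, averaged over $i\notin U$. The indicator can decrease only if $i\in A$, so $J\ge-\kappa c$.

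Let $\hat g_\ell(a)$ be the probability that $\ell$ distinct uniform agents among $N-1$ meet a given set of size $a$. Under the real rule, Lemma 1 gives
$$J=(1-c)\Big[\lambda_c\hat g_1(|A|)+\sum_\ell\mu_\ell\hat g_\ell(|A|)\Big]+\lambda_r\sum_\ell\pi_\ell\Big[(1-c)\hat g_\ell(|A|)+c\,\hat g_\ell(|A|-1)\Big]-\lambda_rc .$$
We have
$$1-\hat g_\ell(a)=\prod_{j=0}^{\ell-1}\Big(1-\frac a{N-1-j}\Big)^+,$$
and each factor differs from $1-a/N$ by $O(a/N^2)$. As $|A|=Nv_kc$, it follows that $J=F(v_k,c)+O(c/N)$.

Under the $\mathbb F_q$ rule, the new indicator differs from its value under the real rule only if $B$ meets $A$, and then with probability at most $1/q$. The rate of such events, averaged over $i$, is $O(c)$. ∎

### B. Persistence of the rank

**Proposition 2.** *Let $s,\varepsilon>0$. For all sufficiently large $N$ and $q$, and all $t\ge0$,*
$$\mathbb E\,e^{-s\Phi_q(t)}\le(1+\kappa Nt)\,e^{-N(\Lambda(s)-\varepsilon)} .\tag{10}$$
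*The thresholds on $N$ and $q$ depend only on $s$, $\varepsilon$ and the model. The same bound holds for $\Phi(t)$.*

*Proof.* Fix $\eta>0$, and take $N$ and $q$ so large that $3\kappa/N+\kappa/q\le\eta$. For the real rule, read $1/q$ as $0$. Set $b_k=\theta_\eta^-(v_k)$. This sequence is nonincreasing, and $b_N=0$ for large $N$ because $G(0,c)=-\lambda_r$.

Suppose that $b_k>0$, so that $n\ge2$ and $G(v_k,b_k)\ge\eta$. Let $a_k=-\partial_cG(v_k,b_k)$, which lies in $[0,\kappa n/N]$. Convexity of $G$ gives
$$F(v_k,c)\ge\eta c+a_k(b_kc-c^2).$$
We also have
$$c^2\le c\,\frac{nc-1}{n-1}+\frac c{n-1},\qquad \frac{a_k}{n-1}\le\frac{2\kappa}N .$$
The term $\eta c$ thus absorbs this correction and the error in Lemma 4, leaving
$$J\ge a_k\Big(b_kc-c\,\frac{nc-1}{n-1}\Big).$$
Inserting (7) and (8) into (9), we obtain
$$\dot z_k\le\frac{ka_k}{y}\Big[(1-yb_k)(z_{k-1}-z_k)+(z_{k+1}-z_k)\Big].\tag{11}$$
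If $b_k=0$, we use $J\ge-\kappa c$ instead and obtain
$$\dot z_k\le\kappa k\,(z_{k-1}-z_k).\tag{12}$$
Together, (11) and (12) state that $\dot z\le Qz$, where $Q$ generates a birth–death chain on $\{0,\dots,N\}$ absorbed at $0$.

Define
$$D_1=1,\qquad D_{k+1}=(1-yb_k)D_k,\qquad h_k=D_{k+1}+\dots+D_{N+1}.$$
Then $h_{k-1}-h_k=D_k$ and $z_k(0)=w^k\le D_{k+1}\le h_k$. If $b_k>0$, then $(Qh)_k=0$ by construction. If $b_k=0$, then $D_k=D_{N+1}$, so $(Qh)_k\le\kappa ND_{N+1}$. Lemma 3 gives
$$z_N(t)\le(1+\kappa Nt)\prod_{k=1}^N(1-yb_k).$$
Since $\theta^-_\eta$ is nondecreasing, the product is at most $\exp\big(N\int_0^1\ln(1-y\theta_\eta^-(v))\,dv\big)$. By Lemma 2 and bounded convergence, a small enough $\eta$ yields (10). ∎

### C. Decay of the rank

**Proposition 3.** *Let $s,t,\eta>0$, and let $N$ be large enough, depending only on $\eta$ and the model. Then*
$$-\frac1N\ln\mathbb E\,e^{-s\Phi(t)}\le-\int_0^1\ln\big(1-y\theta_\eta^+(v)\big)dv+\frac sN+\frac{2s^2}{y\eta t},\tag{13}$$
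$$\frac{\mathbb E\,\Phi(t)}N\le\int_0^1\theta_\eta^+(v)\,dv+\frac1N+\frac2{\eta t}.\tag{14}$$

*Proof.* Take $N\ge2\kappa/\eta$, and let $\bar c_k=\langle c\rangle_k/\langle1\rangle_k$. By (7), $z_k=z_{k-1}(1-y\bar c_k)$. Concavity of $F$, Jensen's inequality and (9) give
$$\dot z_k\ge-ky\,z_{k-1}\big(F(v_k,\bar c_k)+\kappa/N\big).$$
Call a time *bad for $k$* if $\bar c_k>\theta_\eta^+(v_k)$. At such a time, $F(v_k,\bar c_k)<-\eta$. Since $z_{k-1}\ge z_k$, we then have
$$\frac d{dt}\ln z_k\ge\frac{ky\eta}2 .$$
By (P1), $\ln z_k$ is nondecreasing at all times, and it stays in $[-sk,0]$. The bad times for $k$ therefore have total length at most $2s/(y\eta)$.

At every time, $-\ln(1-y\bar c_k)\le s$. Using (P1) again,
$$-\ln z_N(t)\le\frac1t\int_0^t\sum_{k=1}^N-\ln\big(1-y\bar c_k(\tau)\big)\,d\tau\le\sum_{k=1}^N\Big[-\ln\big(1-y\theta_\eta^+(v_k)\big)+\frac{2s^2}{y\eta t}\Big].$$
The function $-\ln(1-y\theta_\eta^+)$ is nondecreasing with values in $[0,s]$. Its sum over the points $v_k$ thus exceeds $N$ times its integral by at most $s$. This proves (13). Dividing by $s$ and letting $s\to0$ gives (14). ∎

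We can now assemble these results.

*Proof of Theorem 1.* The derivative
$$\Lambda'(s)=\int_0^1\frac{\theta e^{-s}}{1-\theta+\theta e^{-s}}\,dv$$
is continuous and nonincreasing. It goes from $\int_0^1\theta$ to $0$, because $\theta<1$ on $[0,1)$. As $\Lambda(0)=0$, we get $C(0)=\int_0^1\theta$ and $C(\gamma)\ge0$.

*Achievability.* Let $0<R<R_1<R_2<C(\gamma)$. Choose $s$ and $\varepsilon$ with $\Lambda(s)-sR_2>\gamma+2\varepsilon$, and fix $q$ as in Proposition 2. Markov's inequality gives
$$P\big(\Phi_q(T_N)\le R_2N\big)\le(1+\kappa NT_N)\,e^{-N(\gamma+\varepsilon)}\to0,$$
and the same holds for $\Phi$.

Take $K=\lceil R_1N\rceil$ and $L=\lfloor m_N/\log_2q\rfloor-K$. The packets fit in memory, and by (3) the failure probability tends to zero. If $m_N/N\to\infty$, the message has $KL\log_2q=(R_1-o(1))Nm_N$ bits, which is enough. A decoder that knows the events and the random coefficients, including $H$, can compute the headers. They then need not be stored, and $L=\lfloor m_N/\log_2q\rfloor$ works whenever $m_N\to\infty$.

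*Converse.* By (2), it suffices to show that $P(\Phi(T_N)\le R_1N)\to1$ for every $R_1>C(\gamma)$. We may assume that $R_1\ne C(0)$.

Suppose first that $R_1>C(0)$. By (14) and Lemma 2, there are $t_0$ and $R_0<R_1$ such that $\mathbb E\,\Phi(t_0)\le R_0N$ for large $N$. By Markov's inequality and (P2),
$$P\big(\Phi(T_N)>R_1N\big)\le(R_0/R_1)^{\lfloor T_N/t_0\rfloor}\to0 .\tag{15}$$

Suppose now that $R_1<C(0)$, so that $\gamma>0$. Choose $R_0\in(C(\gamma),R_1)$, and $s>0$ with $\Lambda'(s)=R_0$. By (6), $\Lambda(s)-sR_0<\gamma$. Let $X=\Phi(N)$ be the rank at time $t=N$. Propositions 2 and 3 give
$$\frac1N\ln\mathbb E\,e^{-s'X}\to-\Lambda(s')\qquad\text{for every }s'>0 .$$

We apply the usual change of measure. Let $\tilde P$ have density proportional to $e^{-sX}$. For $\varepsilon>0$ and $0<h<s$,
$$\tilde P\big(X\ge(R_0+\varepsilon)N\big)\le\exp\Big(-N\big[\Lambda(s-h)-\Lambda(s)+h(R_0+\varepsilon)\big]+o(N)\Big).$$
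The bracket is positive for small $h$, so this tends to zero. Using $s+h$ treats the lower tail in the same way. Hence $\tilde P(|X/N-R_0|\le\varepsilon)\to1$, and
$$P\big(X\le(R_0+\varepsilon)N\big)\ge\exp\Big(-N\big[\Lambda(s)-sR_0+s\varepsilon\big]-o(N)\Big).$$
For small $\varepsilon$, the bracket is less than $\gamma$ and $R_0+\varepsilon<R_1$. The horizon contains $e^{\gamma N-o(N)}$ disjoint intervals of length $N$, so (P2) concludes the converse.

The two parts also prove that $\Phi(T_N)/N\to C(\gamma)$ in probability. ∎

## VI. Instantiations of the formula

### A. First model: pairwise interactions

The Gossip model of [1] is the homogeneous model with plain replacements and exchanges only. Let $\rho=\lambda_c/\lambda_r$.

**Corollary 1.** *For the Gossip model,*
$$C(0)=\Gamma(\rho)=1-\frac{1+\ln\rho}{\rho}\qquad(\rho>1),$$
*and $C(\gamma)=0$ for all $\gamma$ if $\rho\le1$. For $\rho>1$, the capacity is positive exactly when $\gamma<\ln\rho-1+1/\rho$. On that range it is given, for $0<u\le\rho-1$, by*
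$$C=\frac{\rho-1}{\rho}\Big(1-\frac{\ln(1+u)}u\Big),\qquad \gamma=\ln\rho-\frac{\rho-1}{\rho}\,\frac{(1+u)\ln(1+u)}u-C\ln\frac{\rho-1}u .$$

*Proof.* Here $F=\lambda_rc\,[\rho v(1-c)-1]$, so $\theta(v)=(1-1/(\rho v))^+$. For $\rho>1$, put $u=(\rho-1)e^{-s}$. Then
$$\Lambda(s)=\frac1\rho\int_1^\rho\ln\frac{x}{wx+y}\,dx=\ln\rho-\frac{\rho-1}{\rho}\,\frac{(1+u)\ln(1+u)}{u}.$$
By concavity, (6) is parametrized by $C=\Lambda'(s)$ and $\gamma=\Lambda(s)-s\Lambda'(s)$. Finally, $\Lambda(s)$ increases to $\ln\rho-1+1/\rho$ as $s\to\infty$. ∎

For $\rho=10$, one piece of information is known by $90\%$ of the agents at equilibrium, whereas $67\%$ of the total memory can be used durably. For large $\rho$, the overhead $1-C(0)$ is about $2\ln\rho$ times that of the optimal repairer of [7] with the same reading rate.

At the other end of the curve, $\ln\rho-1+1/\rho$ is the classical exponent of the SIS extinction time [16]. Corollary 1 extends that lifetime from one piece of information to every positive rate below capacity.

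### B. Second model: repair from random helpers

Suppose that each newcomer reads $d$ random agents, and that no other interaction occurs. This is a model of decentralized repair of the kind studied in [9]–[11].

**Corollary 2.** *If $\pi_d=1$ for some $d\ge2$, and there are no exchanges or polls, then*
$$C(0)=1-\sum_{n\ge1}\frac1{n(nd+1)} .$$
*This equals $2\ln2-1$ for $d=2$, and is $1-\pi^2/(6d)+O(d^{-2})$ for large $d$.*

*Proof.* For $c>0$, the inequality $F(v,c)\ge0$ is equivalent to $v\ge(1-(1-c)^{1/d})/c$. Computing the area under $\theta$ along the other axis gives
$$C(0)=1-\int_0^1\frac{1-x^{1/d}}{1-x}\,dx=1-\sum_{n\ge1}\Big(\frac1n-\frac1{n+1/d}\Big).\qquad∎$$

An adversary choosing the helpers could rebuild every agent from the same $d$ agents, which would leave only $dm$ bits. With random helpers, $d=2$ already preserves $38.6\%$ of all $Nm$ bits.

### C. Arbitrary networks

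Consider a network model. Let $0=\nu_1\le\nu_2\le\dots\le\nu_N$ be the eigenvalues of the Laplacian with weights $\lambda_{ij}$. The following bounds are proved in Appendix B.

**Proposition 4.** *For every network, every $N\ge2$, every $t>0$ and every $q\ge4$,*
$$\mathbb E\,\Phi(t)\le N\Big[\Gamma\Big(\frac{\nu_N}{\lambda_r}\Big)+2(\lambda_rt)^{-1/3}\Big],\tag{16}$$
$$\mathbb E\,e^{-\Phi_q(t)}\le e\,(1+\lambda_rNt)\exp\Big[-N\,\Gamma\Big(\frac q{q+1}\,\frac{\nu_2}{e\lambda_r}\Big)\Big].\tag{17}$$

**Theorem 2.** *Fix $\lambda_r$, and consider networks with $\rho_-\lambda_r\le\nu_2$ and $\nu_N\le\rho_+\lambda_r$. If $T_N\to\infty$ and $N^{-1}\ln T_N\to\gamma$, then*
$$\Gamma(\rho_-/e)-\gamma\ \le\ \text{capacity}\ \le\ \Gamma(\rho_+).$$
*At rates above the upper bound, the success probability of every algorithm tends to zero. Positive rates below the lower bound are attained by the coding algorithm, under the memory conditions of Theorem 1.*

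*Proof.* For the upper bound, use (16) in place of (14) in the derivation of (15). For the lower bound, repeat the achievability argument with $s=1$, using (17) in place of (10) and taking $q$ large. ∎

For the Gossip model, $\nu_N=\lambda_cN/(N-1)$, so the upper bound is asymptotically exact at $\gamma=0$.

In general, if every agent has total exchange rate at most $\lambda_c=\rho\lambda_r$, then $\nu_N\le2\lambda_c$. No such network therefore has a larger capacity than the Gossip model run at twice the rate. If also $\nu_2\ge\beta\lambda_c$ for a fixed $\beta>0$, as on regular expanders of bounded degree, the overhead at $\gamma=0$ is $\Theta(\ln\rho/\rho)$ as $\rho\to\infty$.

### D. Performance analysis of the Gossip algorithm

We finally return to a Mean Squared Error criterion. Let the initial agents hold independent values $x_i\sim\mathcal N(0,\sigma^2)$. In a *scalar linear algorithm*, each agent stores only one real variable, initially $x_i$. Each rewritten variable is a linear combination of those read, with coefficients independent of $x$. An observer who knows the events and the coefficients forms estimates $\hat x_i$ from all the variables at time $T$.

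**Corollary 3.** *In every model of Section III, the minimum of $\frac1N\sum_i\mathbb E(x_i-\hat x_i)^2$ over scalar linear algorithms and observers is*
$$\sigma^2\big(1-\mathbb E\,\Phi(T)/N\big),$$
*and the real rule attains it. For the Gossip model with $\rho\ge1$, $T_N\to\infty$ and $\ln T_N=o(N)$, this minimum tends to $\sigma^2(1+\ln\rho)/\rho$.*

*Proof.* The final variables are $\tilde Mx$ for a known matrix $\tilde M$. The conditional mean of $x$ is its projection on the row space of $\tilde M$, so the optimal error is $\sigma^2(1-\operatorname{rank}\tilde M/N)$. The row ranks of any linear algorithm satisfy (1) with $\le$ in place of $=$, and an exchange within $S$ cannot increase the rank of $S$. By induction, $\operatorname{rank}\tilde M\le\Phi(T)$, with equality for the real rule. The limit follows from Theorem 1. ∎

In the Gossip model, the real rule is the usual averaging algorithm with a random weight in place of $1/2$, and with newcomers starting from zero. In exact arithmetic, this simple algorithm thus forgets no more than any other scalar linear algorithm must.

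## VII. Conclusion

We extended the knowledge sets of [1] to agents with finite memory. For homogeneous Poisson interactions, this gave the exact asymptotic amount of information an open system can retain over diverging horizons, up to exponential ones. The answer is governed by the prevalence curve of the epidemic that describes a single piece of information. For pairwise exchanges on other networks, we obtained spectral bounds that determine the order of the overhead on expanders.

Three questions remain open. Our bounds for general networks do not coincide, and the lower bound is weak when $\nu_2$ is small. We assumed that a whole memory can be read in one interaction; shorter messages obey our converses, but may reduce the capacity. Finally, when the decoder does not know the past events, our algorithm needs $m/N\to\infty$ to make its headers negligible. We do not know the capacity in that setting for much smaller memories.

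## Appendix

### A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Each $g_\ell$ is nondecreasing and concave. Hence $g_\ell(vc)$ and $(1-c)g_\ell(vc)$ are concave in $c$, and so is $F$. The function
$$\frac{g_\ell(vc)}c=v\sum_{j=0}^{\ell-1}(1-vc)^j$$
is nonnegative, nonincreasing and convex in $c$. Multiplication by $1-c$ preserves these three properties, so $G$ is nonincreasing and convex in $c$. Since $G(0,c)=-\lambda_r$, the polynomial $\partial_cG$ is divisible by $v$, which gives the stated bound.

The function $F$ is nondecreasing in $v$, hence so are $\theta$ and $\theta_\eta^\pm$. Compactness gives $\theta_\eta^+\downarrow\theta$.

For $v<1$, we have $F(v,1)<0$, so $\theta(v)<1$. If $\theta(v)=0$, then $\theta^-_\eta(v)=0$. Otherwise $G(v,\theta(v))\ge0>G(v,1)$. The monotone polynomial $G(v,\cdot)$ is then nonconstant, hence strictly decreasing, and it is positive below $\theta(v)$. Thus $\theta_\eta^-(v)\uparrow\theta(v)$. ∎

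*Proof of Lemma 3.* The matrices $e^{\tau Q}$ are stochastic. Hence $\tau\mapsto e^{(t-\tau)Q}z(\tau)$ is nonincreasing, and
$$z(t)\le e^{tQ}h=h+\int_0^te^{\tau Q}Qh\,d\tau\le h+\zeta t .\qquad∎$$

### B. Proof of Proposition 4

*Proof of (16).* Use the real rule. Let $S$ contain each agent independently with probability $p$, independently of the process. Set
$$\varphi(t,p)=\frac{\mathbb E\,r_t(S)}N,\qquad\xi_i=r_t(S+i)-r_t(S-i),\qquad c(t,p)=\frac1N\sum_i\mathbb E\,\xi_i .$$
Differentiating in each inclusion probability gives $\partial_p\varphi=c$.

A replacement of $i$ lowers $r(S)$ by $\mathbf 1_{i\in S}\,\xi_i$, and these two factors are independent. Replacements therefore contribute $-\lambda_rpc$ to $\partial_t\varphi$.

Call a pair $\{i,j\}$ *split* if exactly one of $u_i,u_j$ lies in $\operatorname{span}(S\setminus\{i,j\})$. This event is independent of whether $i$ and $j$ belong to $S$. By Lemma 1, their exchange changes $r(S)$ only if the pair is split, the agent in the span belongs to $S$, and the other does not. The rank then increases by one. For a split pair, this membership pattern has probability $p(1-p)$.

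A split pair has $\xi_i\ne\xi_j$, whatever the membership pattern. Writing $\bar\xi=\frac1N\sum_i\xi_i$, exchanges thus contribute at most
$$\frac{p(1-p)}N\,\mathbb E\sum_{i<j}\lambda_{ij}(\xi_i-\xi_j)^2\le p(1-p)\,\nu_N\,\mathbb E\big[\bar\xi(1-\bar\xi)\big]\le p(1-p)\,\nu_N\,c(1-c).$$
With $\rho=\nu_N/\lambda_r$ and $v=1-p$, we have shown that
$$\partial_t\varphi\le-\lambda_r\,p\,c\,\big[1-\rho v(1-c)\big].$$

Let $\theta(v)=(1-1/(\rho v))^+$, and suppose that $c>\theta(v)+\varepsilon$. If $\rho v\ge1$, the bracket equals $\rho v(c-\theta(v))$. If $\rho v<1$, it is at least $c$. In both cases it exceeds $\varepsilon$, so $\partial_t\varphi\le-\lambda_rp\varepsilon^2$.

By (P1), $\varphi(\cdot,p)$ is nonincreasing, and it lies in $[0,p]$. For each $p>0$, the times at which $c>\theta(1-p)+\varepsilon$ therefore have total length at most $1/(\lambda_r\varepsilon^2)$. Consequently,
$$\varphi(t,1)\le\frac1t\int_0^t\!\int_0^1c(\tau,p)\,dp\,d\tau\le\Gamma(\rho)+\varepsilon+\frac1{\lambda_r\varepsilon^2t}.$$
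Taking $\varepsilon=(\lambda_rt)^{-1/3}$ proves (16). ∎

*Proof of (17).* We may assume that $\nu_2>0$. Use the $\mathbb F_q$ rule, and let $w=1/e$ and $\alpha=q/(q+1)$. Since $w\ge1/q$, we have $\alpha w\ge1-\alpha$.

Consider an exchange between $i\in S$ and $j\notin S$. We claim that, conditionally on the current vectors,
$$\mathbb E\,w^{r'(S)}\le w^{r(S)}+\alpha\big(w^{r(S+j)}-w^{r(S)}\big)+\alpha w\big(w^{r(S-i)}-w^{r(S)}\big).\tag{18}$$
Put $U=S-i$ and divide both sides by $w^{r(U)}$. There are four cases, in which Lemma 1 gives the following values.

| $r(S)-r(U)$ | $r(S+j)-r(U)$ | Left side at most | Right side |
|---|---|---|---|
| 0 | 0 | $1$ | $1$ |
| 0 | 1 | $1-\alpha y$ | $1-\alpha y$ |
| 1 | 1 | $w+(1-\alpha)y$ | $w+\alpha wy$ |
| 1 | 2 | $w$ | $w$ |

In the last case, $u_i$ and $u_j$ are independent modulo $\operatorname{span}U$, so every nonzero combination lies outside that span. This proves (18).

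A replacement of $i\in S$ turns $r(S)$ into $r(S-i)$. Hence $Z(S)=\mathbb E\,w^{r_t(S)}$ satisfies $\dot Z\le QZ$, where $Q$ generates a chain on subsets with the following transitions:

- it adds $j\notin S$ at rate $\alpha\sum_{i\in S}\lambda_{ij}$;
- it removes $i\in S$ at rate $\lambda_r+\alpha w\sum_{j\notin S}\lambda_{ij}$.

We compare this chain with its cardinality through the expansion of the network, as is done for epidemics in [17]. For $|S|=k$, the total rate $\lambda(S)$ across the cut satisfies $\lambda(S)\ge\nu_2k(N-k)/N$. Set $\rho=\alpha\nu_2/\lambda_r$ and
$$f_k=\min\Big\{1,\ w+\frac N{\rho(N-k)}\Big\}\quad(1\le k<N),\qquad f_N=1 .$$
The sequence $f_k$ is nondecreasing and at least $w$. Define $D_1=1$, $D_{k+1}=f_kD_k$ and $h(S)=D_{k+1}+\dots+D_{N+1}$. At time $0$ we have $Z(S)=w^k\le h(S)$. For $k\ge1$,
$$Qh(S)=D_k\big[\lambda_rk-\alpha\lambda(S)(f_k-w)\big].$$
This is nonpositive if $f_k<1$. If $f_k=1$, then $D_k=D_{N+1}$ and it is at most $\lambda_rND_{N+1}$. Lemma 3 gives
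$$\mathbb E\,e^{-\Phi_q(t)}\le(1+\lambda_rNt)\prod_{l=1}^{N-1}\min\Big\{1,\ \frac1e+\frac N{\rho l}\Big\}.$$
For $v=l/N$,
$$-\ln\min\Big\{1,\frac1e+\frac1{\rho v}\Big\}=\Big[1-\ln\Big(1+\frac e{\rho v}\Big)\Big]^+\ge\Big(1-\frac e{\rho v}\Big)^+ .$$
The right side is nondecreasing in $v$ and at most one. Its sum over $l=1,\dots,N-1$ is therefore at least $N\Gamma(\rho/e)-1$, which proves (17). ∎
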